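# The number of second-order cones in generalized copositive representations of quadratically constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Dong represented every quadratically constrained quadratic program (QCQP) with $n$ variables, $r$ constraints and a nonempty bounded feasible region as a generalized copositive program over $r+1$ second-order cones. For the same problems, we give a polynomial-size representation over a nonnegative orthant and at most $\min\{n,r+1\}$ second-order cones. We also prove a lower bound. For $r\ge5$, every exact representation of the lifted convex hull of a product of $r$ balls in $\Re^{12}$ needs $r$ second-order cones, whatever the dimensions of the cones and of the orthant. Hence, for $n\ge60$ and $r\ge5$, the worst-case number of cones is of order $\min\{n,r\}$. If also $n\ge12r$, it is exactly $r$ among problems for which some combination of the constraint matrices is positive definite.

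**Keywords:** Conic programming; Copositive programming; Quadratically constrained quadratic programs; Extended formulations

## 1. Introduction

We study the quadratically constrained quadratic program (QCQP)

$$\min_{x\in\Re^n}\big\{\langle x,Qx\rangle+2\langle q,x\rangle \mid \langle x,Q^jx\rangle+2\langle q^j,x\rangle\le\chi^j\ \ (j=1,\dots,r)\big\},\tag{1}$$

in which the symmetric matrices $Q$ and $Q^j$ may be indefinite. We write $F$ for its feasible set. Solving (1) amounts to minimizing $\langle Q,X\rangle+2\langle q,x\rangle$ over the lifted convex hull

$$\mathcal C'(F):=\operatorname{conv}\{(x,xx^T)\mid x\in F\}.$$

Copositive optimization describes this hull by means of the generalized completely positive (GCP) cone $\mathcal C(\mathcal K):=\operatorname{conv}\{zz^T\mid z\in\mathcal K\}$ over a simple cone $\mathcal K$. For linear constraints, Burer [6] showed that an orthant suffices, and he treated general convex cones in [7]. Burer and Dong [8] then handled (1) with $F$ nonempty and bounded. They take $\mathcal K$ to be a half-line times $r+1$ second-order cones or, alternatively, an orthant times a semidefinite cone of order $n+1$.

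Later work has mainly widened the class of problems covered. Bai et al. [2] replace boundedness by a condition on the objective along recession directions. Peña et al. [16] use completely positive tensors, and Kim et al. [14] explain many reformulations through faces of convex cones. On the negative side, Scheiderer [18] found convex semialgebraic sets with no semidefinite representation. Bodirsky et al. [4] showed that the copositive cone of order at least five is such a set, and Nishijima [15] extended this to GCP cones over symmetric cones of rank at least five. Fawzi [10] proved that $\mathcal S^3_+$ has no second-order cone representation. These negative results concern slices of semidefinite or second-order cones. They do not limit slices of GCP cones, and we know of no published result that determines how many second-order cones $\mathcal K$ must contain.

In this paper, we determine that number up to a constant factor, and in some cases exactly.

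- In Section 2, we show for bounded $F$ that $\min\{n,r+1\}$ second-order cones and an orthant suffice. In particular, the number of cones need not grow with the number of constraints. If some combination of the $Q^j$ is positive definite, then $\min\{n,r\}$ cones suffice.
- In Section 3, we show that a product of $r\ge5$ balls in $\Re^{12}$ requires $r$ cones. No restriction is placed on the size of the representation, and strict feasibility is not assumed.

The lower bound concerns exact representations of $\mathcal C'(F)$, which is the kind constructed in [8]. For general bounded $F$ and $n\ge12r\ge60$, our two bounds differ by one, and we do not close this gap.

The proof of the lower bound starts from the factorization of lifts due to Gouveia et al. [11] and from Scheiderer's method [18] of expanding a section of the lift at a generic point. In the semidefinite case, that method yields a sum of squares. Here it yields an additional term, and our main task is to bound that term by the number of cones.

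### 1.1. Notation and terminology

$\mathrm{SOC}(m)$ is the second-order cone in $\Re^m$, and $\mathcal S^m_+$ is the cone of positive semidefinite matrices of order $m$. We identify a symmetric matrix $A$ with the quadratic form $A(z)=\langle z,Az\rangle$ and write $A(z,z')=\langle z,Az'\rangle$. If $\Psi$ is a linear space of quadratic forms and $W$ is a subspace, then $\Psi|W$ is the space of their restrictions to $W$.

We define $\mathcal C(\Gamma)$ as above for any cone $\Gamma$, convex or not. A *representation of $F$ over $\Gamma$* is an identity

$$\mathcal C'(F)=\pi\big(\mathcal C(\Gamma)\cap\mathcal A\big),\tag{2}$$

where $\mathcal A$ is an affine subspace and $\pi$ is an affine map.

A *piece of type $k$* is a cone defined by finitely many homogeneous linear inequalities and at most $k$ homogeneous quadratic equations or weak inequalities. A *cone of type $k$* is a finite union of such pieces. The product of an orthant and $k$ second-order cones is of type $k$.

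### 1.2. Key results from the literature

We use the following standard facts.

**(F1)** [17, Theorem 28.2] Let the affine subspace $\mathcal A$ meet the relative interior of a convex cone $\mathcal C$. If an affine function has minimum value $0$ on $\mathcal C\cap\mathcal A$, then it agrees on $\mathcal A$ with a linear function that is nonnegative on $\mathcal C$.

**(F2)** [3] Sets defined by first-order formulas in semialgebraic data are semialgebraic. If finitely many semialgebraic sets cover a nonempty open set, then one of them has an interior point. If $S\subseteq\Re^p\times\Re^{p'}$ is semialgebraic and its projection to $\Re^p$ has an interior point, then $S$ contains the graph of an analytic semialgebraic map defined on an open ball.

**(F3)** [3, Theorem 4.5.1] An indefinite quadratic form of rank at least three divides every polynomial that vanishes on its real zero set.

**(F4)** [13] The Horn form
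$$H(y):=\sum_a y_a^2-2\sum_a y_ay_{a+1}+2\sum_a y_ay_{a+2},$$
with indices modulo $5$, is nonnegative on $\Re^5_+$.

## 2. Representation with few second-order cones

Fix a nonzero subspace $W\subseteq\Re^n$ of codimension $d$. Let $\kappa=\kappa(W)$ be the least dimension of a linear space of quadratic forms on $W$ that contains the restrictions of $Q^1,\dots,Q^r$ and some positive definite form. We assume that the orthogonal projection of $F$ onto $W^\perp$ is bounded, and we construct a representation with $d+\kappa$ second-order cones.

An invertible linear change of $x$ induces one of $(x,X)$. So we may assume that $W=\{x\mid x_1=\dots=x_d=0\}$ and that $|x_l|\le1$ on $F$ for $l\le d$.

Positive definiteness is an open condition, so the space defining $\kappa$ has a basis of positive definite forms. Adding $x_1^2+\dots+x_d^2$ to each gives positive definite forms $P^1,\dots,P^\kappa$ on $\Re^n$. A form that vanishes on $W$ lies in the ideal generated by $x_1,\dots,x_d$. Hence

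$$Q^j(x)=\sum_{i=1}^{\kappa}\beta_{ji}P^i(x)+\sum_{l=1}^d x_l\,m_{jl}(x)\tag{3}$$

for suitable scalars $\beta_{ji}$ and linear forms $m_{jl}$.

Define $J_i(a,y,t):=at-P^i(y)$ and

$$\Lambda_i:=\{(a,y,t)\in\Re_+\times\Re^n\times\Re_+\mid J_i(a,y,t)\ge0\}.$$

Each $\Lambda_i$ is linearly isomorphic to $\mathrm{SOC}(n+2)$. Our cone is

$$\mathcal K:=(\Lambda_1)^{d+1}\times\Lambda_2\times\dots\times\Lambda_\kappa\times\Re^r_+,$$

with elements $z=(u^0;\dots;u^d;v^2;\dots;v^\kappa;s)$. Put $v^1:=u^0+\dots+u^d\in\Lambda_1$. Write $v^i=(a_i,y^i,t_i)$ and $u^l=(\alpha_l,\eta^l,\tau_l)$, and let $\Pi z=(a,y):=(a_1,y^1)$. Let $Az=0$ denote the linear system

$$a_i=a,\quad y^i=y\qquad(i=2,\dots,\kappa),\tag{4}$$

$$2d\,\alpha_l=a+y_l\qquad(l=1,\dots,d),\tag{5}$$

$$\sum_i\beta_{ji}t_i+\sum_{l=1}^d m_{jl}(2d\,\eta^l-y)+2\langle q^j,y\rangle-\chi^ja+s_j=0\qquad(j=1,\dots,r).\tag{6}$$

Finally, define the quadratic form $G(z):=\|Az\|^2+\sum_{i=1}^\kappa J_i(v^i)$.

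The blocks $u^l$ stand for products of a linear inequality with a second-order cone constraint, as in Sturm and Zhang [19]. These products are exact here, because vectors of $\Lambda_1$ whose sum lies on the boundary must be parallel.

**Proposition 1.** *The form $G$ is nonnegative on $\mathcal K$, and*

$$\{\Pi z\mid z\in\mathcal K,\ G(z)=0\}=\{0\}\cup\{a(1,x)\mid a>0,\ x\in F\}.$$

**Proof.** Every term of $G$ is nonnegative on $\mathcal K$. Let $z\in\mathcal K$ satisfy $G(z)=0$, so that $Az=0$ and $J_i(v^i)=0$ for all $i$. If $a=0$, then $P^1(y)=0$, and so $\Pi z=0$.

Otherwise, scale $z$ so that $a=1$. By (4), $t_i=P^i(y)$ for all $i$. The vector $v^1$ is a nonzero boundary point of $\Lambda_1$, so it generates an extreme ray. Thus each $u^l$ is a multiple of $v^1$, namely $u^l=\alpha_lv^1$. Now (5) gives $2d\,\eta^l-y=y_l\,y$ for $l\ge1$. By (3), equation (6) becomes
$$Q^j(y)+2\langle q^j,y\rangle+s_j=\chi^j.$$
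Hence $y\in F$.

Conversely, let $x\in F$. Put $v^i=(1,x,P^i(x))$ and $\alpha_l=(1+x_l)/(2d)\in[0,1/d]$ for $1\le l\le d$. Put $\alpha_0=1-\sum_{l\ge1}\alpha_l\ge0$ and $u^l=\alpha_lv^1$, and let $s$ be the vector of slacks. Then $z\in\mathcal K$, $G(z)=0$ and $\Pi z=(1,x)$. □

We now pass to the convex hull by the usual argument for faces of GCP cones [7,14]. Combining all constraints into one copositive form follows [1].

**Theorem 1.** *Let $W\ne\{0\}$ be a subspace such that the projection of $F$ onto $W^\perp$ is bounded, and let $k=\operatorname{codim}W+\kappa(W)$. Then $F$ has a representation over $\mathcal K\cong\mathrm{SOC}(n+2)^k\times\Re^r_+$. In the coordinates above,*

$$\mathcal C'(F)=\left\{(x,X)\ \middle|\ \exists Z\in\mathcal C(\mathcal K):\ \langle G,Z\rangle=0,\ \ \Pi Z\Pi^T=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\right\}.$$

**Proof.** Write $Z=\sum_m z^m(z^m)^T$ with $z^m\in\mathcal K$. By Proposition 1, $\langle G,Z\rangle=0$ holds exactly when every $G(z^m)$ is zero. In that case, each nonzero $\Pi z^m$ equals $a_m(1,x^m)$ with $x^m\in F$. The top-left entry gives $\sum_m a_m^2=1$, so $(x,X)\in\mathcal C'(F)$. For the reverse inclusion, lift each point of a convex combination by Proposition 1. □

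**Corollary 1.** *If $F$ is bounded, then (1) is equivalent to a linear conic program over $\mathcal C(\mathrm{SOC}(n+2)^k\times\Re^r_+)$ with two equality constraints, where $k\le\min\{n,r+1\}$. If some linear combination of $Q^1,\dots,Q^r$ is positive definite, then one can take $k\le\min\{n,r\}$.*

**Proof.** If $W$ is a line, then $d=n-1$ and $\kappa(W)=1$. If $W=\Re^n$, then $d=0$ and $\kappa(W)\le r+1$, with $\kappa(W)\le r$ in the definite case. The two constraints are $\langle G,Z\rangle=0$ and $(\Pi Z\Pi^T)_{11}=1$. □

Intermediate choices of $W$ can do better. For example, suppose that $F$ is bounded and every quadratic monomial in the constraints involves one of $d<n$ fixed variables. Then $d+1$ cones suffice.

## 3. A lower bound on the number of cones

In this section, $r\ge5$ and

$$F_r:=\{(x^1;\dots;x^r)\mid x^j\in\Re^{12},\ \|x^j\|^2\le1\ \ (j=1,\dots,r)\}.$$

By Corollary 1, $F_r$ has a representation with $r$ second-order cones. We prove that no representation uses fewer.

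**Theorem 2.** *Let $r\ge5$. If $F_r$ has a representation over a cone of type $k$, then $k\ge r$.*

For the proof, we fix a representation (2) of $F_r$ over a cone $\Gamma\subseteq\Re^D$ of type $k$. We first introduce a family of quartic forms that arise as leading terms of valid inequalities for $F_r$. We then show that the representation forces a special decomposition of these forms, and that this decomposition is impossible when $k<r$.

### 3.1. A family of quartic forms

The arguments in the next proof are of a classical kind; see Choi and Lam [9].

**Proposition 2.** *Let $E=E_1\oplus\dots\oplus E_5$ with every $E_a\neq\{0\}$. Let $Y_a$ be a positive definite form on $E_a$, viewed as a form on $E$, and put $h:=H(Y_1,\dots,Y_5)\ge0$.*

*(i) A quadratic form that vanishes at all real zeros of $h$ is zero.*

*(ii) A quartic form $g$ with $0\le g\le h$ is a multiple of $h$.*

**Proof.** On $T_a:=E_{a-1}\oplus E_a\oplus E_{a+1}$, we have $h=D_a^2$, where $D_a:=Y_a-Y_{a-1}-Y_{a+1}$ satisfies the hypothesis of (F3). Note that any two of the five blocks lie in a common $T_a$.

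(i) By (F3), the form equals $\theta_aD_a$ on $T_a$ for some scalar $\theta_a$. Comparing on $E_a\subseteq T_a\cap T_{a+1}$ gives $\theta_{a+1}=-\theta_a$. Since $5$ is odd, all $\theta_a$ are zero. The form therefore vanishes on every pair of blocks, and hence on $E$.

(ii) By (F3), $g=D_aR$ on $T_a$ for some quadratic form $R$. Since $|R|\le|D_a|$, (F3) applies again and gives $g=\theta_aD_a^2$ on $T_a$. Comparing on $E_a$ shows that the $\theta_a$ have a common value $\theta$. Thus $e:=g-\theta h$ vanishes on every $T_a$. Its gradient vanishes at the zeros of $h$, because these minimize both $g$ and $h$.

Let $\xi$ be a coordinate of $E_{a+2}$. By (F3), $\partial e/\partial\xi=D_a\ell$ on $T_a$, with $\ell$ linear. This derivative vanishes on $E_a\oplus E_{a+1}$ because $e=0$ on $T_{a+1}$. It vanishes on $E_{a-1}$ because $e=0$ on $T_{a+3}$. Hence $\ell=0$. By symmetry, the same holds for coordinates of $E_{a-2}$. So no monomial of $e$ is the product of a cubic monomial on some $T_a$ and a coordinate outside $T_a$.

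A monomial of $e$ is not supported in any $T_a$, so it involves three or four blocks. If it involves three, then one block has degree one and the other two lie in some $T_a$. If it involves four, then they are consecutive and each has degree one. Both cases have just been excluded, so $e=0$. □

Put $N:=11r$, and write $w=(w^1;\dots;w^r)\in\Re^N$ with $w^j\in\Re^{11}$. Partition $\{1,\dots,r\}$ into sets $I_1,\dots,I_5$, each of size at least $\lfloor r/5\rfloor$. Let $E_a$ be the coordinate subspace of the blocks $w^j$ with $j\in I_a$. Then $\dim E_a\ge11\lfloor r/5\rfloor>r$. For $c\in\Re^r$ with positive entries, define

$$p_j(w):=\|w^j\|^2,\qquad Y_a:=\sum_{j\in I_a}c_jp_j,\qquad h_c:=H(Y_1,\dots,Y_5).$$

Let $\sigma:\Re^{11}\to\Re^{12}$ be the inverse stereographic projection onto the unit sphere. It satisfies

$$1-\langle\sigma(\xi),\sigma(\xi')\rangle=\frac{2\|\xi-\xi'\|^2}{(1+\|\xi\|^2)(1+\|\xi'\|^2)}.$$

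For $u\in\Re^N$, put $x(u):=(\sigma(u^1);\dots;\sigma(u^r))\in F_r$. For $v\in\Re^N$, the affine function

$$\ell^v_j(x):=\tfrac12(1+\|v^j\|^2)^2\big(1-\langle\sigma(v^j),x^j\rangle\big)$$

is nonnegative on $F_r$, and $\ell_j^v(x(u))=p_j(u-v)+O(\|u-v\|^3)$. By (F4), the quadratic polynomial

$$f_{v,c}:=H\Big(\sum_{j\in I_1}c_j\ell^v_j,\ \dots,\ \sum_{j\in I_5}c_j\ell^v_j\Big)$$

is nonnegative on $F_r$. It satisfies

$$f_{v,c}(x(u))=h_c(u-v)+O(\|u-v\|^5).\tag{7}$$

### 3.2. Reduction to a single analytic map

Since (2) need not be strictly feasible, we apply facial reduction [5]. Put $\Gamma_0:=\Gamma$ and $\mathcal Z:=\mathcal C(\Gamma)\cap\mathcal A$.

Suppose that $\mathcal Z\subseteq\mathcal C(\Gamma_{i-1})$ and that $\mathcal A$ misses the relative interior of $\mathcal C(\Gamma_{i-1})$. Take a nontrivial supporting hyperplane of this cone at a relative interior point of $\mathcal Z$. It is given by a form $A_i$ that is nonnegative on $\Gamma_{i-1}$ and orthogonal to $\mathcal Z$. Put

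$$\Gamma_i:=\{z\in\Gamma_{i-1}\mid A_i(z)=0\}.$$

Then $\mathcal Z\subseteq\mathcal C(\Gamma_i)$ and $\dim\mathcal C(\Gamma_i)<\dim\mathcal C(\Gamma_{i-1})$. The process ends with a semialgebraic cone $\Gamma_*$ such that $\mathcal Z=\mathcal C(\Gamma_*)\cap\mathcal A$ and $\mathcal A$ meets the relative interior of $\mathcal C(\Gamma_*)$.

**Proposition 3.** *There are an open ball $U\subseteq\Re^N$, an open ball $\Omega$ of positive vectors in $\Re^r$, and an analytic map $b:U\to\Gamma_*$ with the following properties.*

*(i) The set $b(U)$ lies in one piece of $\Gamma$. Each constraint function of that piece is either identically zero or strictly positive on $b(U)$.*

*(ii) For every $(v,c)\in U\times\Omega$, there is a quadratic form $A$, nonnegative on $\Gamma_*$, such that*

$$A(b(u))=h_c(u-v)+O(\|u-v\|^5)\quad\text{as }u\to v.\tag{8}$$

**Proof.** By Carathéodory's theorem and (F2), there are an open ball $U$ and finitely many analytic semialgebraic maps $b_m:U\to\Gamma_*$ such that

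$$Z(u):=\sum_m b_m(u)b_m(u)^T\in\mathcal A,\qquad\pi(Z(u))=\big(x(u),x(u)x(u)^T\big).$$

After shrinking $U$, every $b_m$ satisfies (i).

Fix $v\in U$ and a positive vector $c$. The linearization of $f_{v,c}$ has minimum value $0$ on $\mathcal C'(F_r)$. By (F1), there is a form $A$, nonnegative on $\Gamma_*$, with

$$f_{v,c}(x(u))=\sum_m A(b_m(u))\qquad(u\in U).$$

The summands are analytic and nonnegative. By (7), each equals $g_m(u-v)+O(\|u-v\|^5)$ for a quartic form $g_m\ge0$, and $\sum_m g_m=h_c$. By Proposition 2(ii), some $g_m$ is a positive multiple of $h_c$. So (8) holds for this $b_m$ after rescaling $A$.

For each $m$, the pairs $(v,c)$ for which such an $A$ exists form a semialgebraic set. These sets cover all pairs, so by (F2) one of them contains a product of open balls. Let $b$ be the corresponding map, and shrink $U$ accordingly. □

### 3.3. The local shape of the reduced cone

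Facial reduction may have added many quadratic equations to $\Gamma$. We show that they become redundant along a submanifold of small codimension. The argument is in the spirit of the classical fact that fibers of Gauss maps are linear [12].

Let $\Phi$ be the span of those quadratic constraints of the piece in Proposition 3(i) that vanish on $b(U)$. Then $\dim\Phi\le k$. For a nonempty connected analytic submanifold $M\subseteq U$, put $V(M):=\operatorname{span}b(M)$. Call $M$ *admissible* if

$$\operatorname{codim}M+\dim(\Phi|V(M))\le k.\tag{9}$$

The ball $U$ is admissible. Fix an admissible $M$ of least dimension, put $V:=V(M)$, and let $\phi_1,\dots,\phi_\rho$ be a basis of $\Phi|V$. Define

$$\mathcal X:=\{z\in V\mid\phi_1(z)=\dots=\phi_\rho(z)=0\}\supseteq b(M).$$

By analyticity, the image under $b$ of any nonempty open subset of $M$ spans $V$. So we may replace $M$ by a connected open subset without changing these objects.

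**Proposition 4.** *After such a replacement, the following hold for every $u\in M$.*

*(i) The linear forms $\phi_i(b(u),\cdot)$ on $V$ are linearly independent.*

*(ii) The cone $\Gamma_*$ contains a neighborhood of $b(u)$ in $\mathcal X$.*

**Proof.** We first prove a claim. Let $B$ be a quadratic form on $V$. Let $\lambda:M'\to\Re^\rho$ be analytic on a nonempty connected open set $M'\subseteq M$, and suppose that

$$B(b(u),\cdot)=\sum_i\lambda_i(u)\,\phi_i(b(u),\cdot)\quad\text{on }V\qquad(u\in M').\tag{10}$$

We claim that $\lambda$ is constant and that $B=\sum_i\lambda_i\phi_i$.

By the symmetry of $B$,

$$\sum_i\big(\lambda_i(u')-\lambda_i(u)\big)\,\phi_i(b(u),b(u'))=0\qquad(u,u'\in M').\tag{11}$$

Suppose that the differential of $\lambda$ has maximal rank $e\ge1$. By the constant rank theorem, there is a connected analytic submanifold $M''$ of codimension $e$ in $M$ on which $\lambda$ is constant, and along which the differential of $\lambda$ has a fixed $e$-dimensional image $\Delta$. Differentiate (11) with respect to $u'\in M'$ and evaluate at $u,u'\in M''$. This gives

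$$\sum_i\mu_i\,\phi_i(b(u),b(u'))=0\qquad(\mu\in\Delta,\ \ u,u'\in M'').$$

So an $e$-dimensional subspace of $\Phi|V$ vanishes on $V(M'')$. Then $M''$ is admissible, which contradicts the choice of $M$. Hence $\lambda$ is constant. Since $b(M')$ spans $V$, the claim follows from (10).

(i) Suppose that the linear forms are dependent at every point of $M$. On an open set where their rank is maximal, there is a nowhere-zero analytic $\lambda$ satisfying (10) with $B=0$. The claim then contradicts the independence of the $\phi_i$. So the linear forms are independent at some point, and we replace $M$ by a connected neighborhood of that point on which they remain independent.

(ii) We show by induction that each $\Gamma_j$ contains a neighborhood of $b(u)$ in $\mathcal X$, for every $u\in M$. For $j=0$, this follows from Proposition 3(i). Indeed, the constraints that vanish on $b(U)$ vanish on $\mathcal X$, and the others hold strictly near $b(u)$.

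Assume the statement for $j-1$. Since $A_j(b(u))=0$, every $b(u)$ is a local minimizer of $A_j$ on $\mathcal X$. By (i), its Lagrange multipliers exist, are unique and depend analytically on $u$. They satisfy (10) with $B=A_j|V$. By the claim, $A_j$ vanishes on $\mathcal X$, which proves the statement for $j$. □

### 3.4. The fourth-order term

**Proposition 5.** *There is a linear space $\Psi$ of quadratic forms on $\Re^N$, independent of $c$, with the following property. For every $c\in\Omega$, there is a subspace $W\subseteq\Re^N$ such that*

$$\operatorname{codim}W+\dim(\Psi|W)\le k\tag{12}$$

*and $h_c=h'+h''$ on $W$. Here $h'$ is a sum of squares of quadratic forms, and $h''$ is a quadratic form in elements of $\Psi$ that is nonnegative on $W$.*

**Proof.** Fix $v\in M$, put $z_0:=b(v)$, and let $T\subseteq\Re^N$ be the tangent space of $M$ at $v$. Parametrize $M$ near $v$ analytically by $\gamma(w)=v+w+O(\|w\|^2)$, $w\in T$, and expand

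$$b(\gamma(w))=z_0+B_1w+B_2(w)+O(\|w\|^3),$$

with $B_1:T\to V$ linear and $B_2:T\to V$ quadratic. Put $\psi_i(w):=\phi_i(B_1w)$. Extend these forms to $\Re^N$ in any way, and let $\Psi$ be their span.

Now fix $c\in\Omega$, and take $A$ from Proposition 3(ii). By Proposition 4, $z_0$ is a regular point of $\mathcal X$ and a local minimizer of $A$ on $\mathcal X$, with value $0$. The first- and second-order optimality conditions give a form $L=A-\sum_i\lambda_i\phi_i$ on $V$ such that $L(z_0,\cdot)=0$ and $L$ is positive semidefinite on

$$\mathcal T:=\{t\in V\mid\phi_i(z_0,t)=0\ \ \forall i\}.$$

For $z\in\mathcal X$, we have $A(z)=L(z-z_0)$. So (8) becomes

$$L\big(b(\gamma(w))-z_0\big)=h_c(w)+O(\|w\|^5).\tag{13}$$

Write $\mathcal T=S_0\oplus S_1$, where $S_0$ is the kernel of $L|\mathcal T$. Choose $\nu_1,\dots,\nu_\rho\in V$ with $2\phi_i(z_0,\nu_j)=-\delta_{ij}$. Since $L$ is positive definite on $S_1$, we may add elements of $S_1$ to the $\nu_j$ to obtain $L(S_1,\nu_j)=0$. Note that $V=\mathcal T\oplus\operatorname{span}\{\nu_j\}$.

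Put $\nu(w):=\sum_i\psi_i(w)\nu_i$. The terms of order one and two in the identities $\phi_i(b(\gamma(w)))=0$ show that

$$B_1w\in\mathcal T,\qquad B_2(w)=t(w)+\nu(w),$$

where $t:T\to\mathcal T$ is a quadratic map.

The second-order term of (13) gives $L(B_1w)=0$, and hence $B_1w\in S_0$. Put $l_i(w):=L(B_1w,\nu_i)$. The third-order term then gives

$$\sum_i l_i(w)\,\psi_i(w)=0\qquad(w\in T).\tag{14}$$

Let $W\subseteq T$ be the common kernel of the $l_i$, and let $e$ be its codimension in $T$. Differentiating (14) at $w\in W$ in a direction $w'\in T$ gives $\sum_i l_i(w')\psi_i(w)=0$. The vectors $(l_i(w'))_i$ fill an $e$-dimensional subspace of $\Re^\rho$, so $\dim(\Psi|W)\le\rho-e$. Together with (9), this proves (12).

Let $w\in W$. Then $L(B_1w,\cdot)=0$ on all of $V$, so the fourth-order term of (13) gives

$$h_c(w)=L\big(t(w)+\nu(w)\big).$$

By the implicit function theorem, $\mathcal X$ near $z_0$ consists of points
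$$z_0+t+\sum_i\big(\phi_i(t)+O(\|t\|^3)\big)\nu_i,$$
one for each small $t\in\mathcal T$. So, for every $t'\in\mathcal T$, the set $\mathcal X$ contains a curve

$$z_0+\varepsilon B_1w+\varepsilon^2\big(t'+\nu(w)\big)+O(\varepsilon^3).$$

Along this curve, $A$ is nonnegative and equals $\varepsilon^4L(t'+\nu(w))+O(\varepsilon^5)$. Thus $L(t'+\nu(w))\ge0$ for all $t'\in\mathcal T$.

Letting $t'$ range over $S_0$ gives $L(S_0,\nu(w))=0$ and $L(\nu(w))\ge0$. Hence $L(\mathcal T,\nu(w))=0$, and

$$h_c(w)=L(t(w))+L(\nu(w)).$$

Since $L$ is positive semidefinite on $\mathcal T$, the two terms have the properties required of $h'$ and $h''$. □

### 3.5. Counting the quadratic forms

We next show that $\Psi$ must contain $\sum_jc_jp_j$ on a large subspace. Varying $c$ will then produce all of $p_1,\dots,p_r$.

**Proposition 6.** *Suppose that $k<r$. For every $c\in\Omega$, there are an integer $s\in\{0,\dots,k\}$ and a subspace $W_c\subseteq\Re^N$ such that*

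$$\operatorname{codim}W_c\le5(s+1),\qquad\dim(\Psi|W_c)\le k-s,\qquad\Big(\sum_jc_jp_j\Big)\Big|_{W_c}\in\Psi|W_c.$$

**Proof.** Take $W$ from Proposition 5, and let $d\le k$ be its codimension. Since $\dim E_a>r>d$, every $W\cap E_a$ is nonzero. The subspace $W':=\bigoplus_a(W\cap E_a)$ of $W$ has codimension at most $5d$ in $\Re^N$.

Since $h''\ge0$, each square in $h'$ vanishes at the zeros of $h_c$ in $W'$. By Proposition 2(i), $h'=0$ on $W'$. Diagonalizing $h''$, we obtain

$$H(Y(w))=\sum_i\epsilon_iR_i(w)^2\qquad(w\in W'),$$

where $Y=(Y_1,\dots,Y_5)$, $\epsilon_i=\pm1$, and the $R_i\in\Psi|W'$ are linearly independent. Substitute $w_1+\tau w$ for $w$ and compare the coefficients of $\tau^2$. For $w_1,w\in W'$, this gives

$$H\big(Y(w_1),Y(w)\big)+2H\big(Y(w_1,w)\big)=\sum_i\epsilon_i\big(R_i(w_1)R_i(w)+2R_i(w_1,w)^2\big).\tag{15}$$

Choose $w_0\in W'$ with $Y(w_0)=(1,1,1,1,1)$, and define

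$$W'':=\{w\in W'\mid Y(w_0,w)=0\},\qquad W_c:=\{w\in W''\mid R_i(w_0,w)=0\ \ \forall i\}.$$

Let $e$ be the codimension of $W_c$ in $W''$, and put $s:=d+e$. Then $\operatorname{codim}W_c\le5d+5+e\le5(s+1)$.

Every row of the matrix of $H$ sums to $1$. So (15), with $w_1=w_0$ and $w\in W_c$, reads

$$\sum_jc_jp_j(w)=\sum_i\epsilon_iR_i(w_0)R_i(w).$$

This proves the last assertion.

Now keep $w\in W_c$, and differentiate (15) with respect to $w_1$ at $w_0$ in a direction $w'\in W''$. The derivative of the left-hand side is zero, and we obtain

$$\sum_i\epsilon_iR_i(w_0,w')\,R_i(w)=0.$$

As $w'$ varies, the vectors $(R_i(w_0,w'))_i$ fill an $e$-dimensional space. Since the $R_i$ are independent, an $e$-dimensional subspace of $\Psi|W'$ vanishes on $W_c$. By (12), $\dim(\Psi|W_c)\le k-d-e=k-s$. In particular, $s\le k$. □

**Proof of Theorem 2.** Suppose that $k<r$. The conditions in Proposition 6 are semialgebraic. By (F2), we may shrink $\Omega$ so that the following hold: $s$ and $\dim W_c$ are constant, $W_c$ has a basis depending analytically on $c$, and there is an analytic map $c\mapsto\psi^c\in\Psi$ such that

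$$R^c:=\sum_jc_jp_j-\psi^c$$

vanishes on $W_c$.

Fix $c\in\Omega$, and put

$$W_0:=\{w\in W_c\mid R^c(w,\cdot)=0\text{ on }\Re^N\}.$$

The bilinear form of $R^c$ vanishes on $W_c\times W_c$. So $W_0$ is cut out of $W_c$ by at most $\operatorname{codim}W_c$ linear equations, and $\operatorname{codim}W_0\le10(s+1)$.

Given $w\in W_0$, extend it to an analytic family $w(c')\in W_{c'}$ with $w(c)=w$. Differentiate $R^{c'}(w(c'))=0$ with respect to $c'_j$ at $c'=c$. The term containing the derivative of $w(c')$ is zero by the definition of $W_0$, so

$$p_j(w)=\frac{\partial\psi^c}{\partial c_j}(w).$$

Thus all the restrictions $p_j|W_0$ lie in $\Psi|W_0$. If $m$ denotes the dimension of their span, then $m\le k-s$.

Choose $m$ of these restrictions that form a basis of their span. If the corresponding $m$ blocks of a vector $w\in W_0$ are zero, then every $p_j(w)$ is zero, and so $w=0$. Therefore

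$$11m\ge\dim W_0\ge11r-10(s+1)>11(r-s-1).$$

It follows that $m\ge r-s$, and so $k\ge r$. This is a contradiction. □

We can now combine the two bounds. For a problem (1), call the least $k$ for which $F$ has a representation over the product of an orthant and $k$ second-order cones its *cone number*. Let $k^*(n,r)$ be the largest cone number among problems (1) with $F$ nonempty and bounded.

**Corollary 2.** *For $n\ge60$ and $r\ge5$,*

$$\min\{r,\lfloor n/12\rfloor\}\le k^*(n,r)\le\min\{r+1,n\}.$$

*If also $n\ge12r$, then the largest cone number among those problems for which some combination of $Q^1,\dots,Q^r$ is positive definite is exactly $r$.*

**Proof.** The upper bounds are in Corollary 1. Put $r':=\min\{r,\lfloor n/12\rfloor\}$. Starting from $F_{r'}$, add the remaining $n-12r'$ variables to the last ball, and repeat a constraint until there are $r$ constraints. The sum of the constraint matrices of the resulting set $F$ is positive definite. Moreover, $\mathcal C'(F_{r'})$ is a coordinate projection of $\mathcal C'(F)$. So every representation of $F$ yields one of $F_{r'}$ over the same cone, and Theorem 2 applies. □

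## 4. Additional remarks

For compact $F$, the identity (2) is equivalent to a natural requirement: for every quadratic objective, the conic program over $\mathcal C(\Gamma)\cap\mathcal A$ has the correct optimal value and attains it. Indeed, equality of the values gives $\pi(\mathcal C(\Gamma)\cap\mathcal A)\subseteq\mathcal C'(F)$ by separation. Attainment gives the reverse inclusion, because $(\bar x,\bar x\bar x^T)$ is the only minimizer of $\operatorname{trace}(X)-2\langle\bar x,x\rangle$ over $\mathcal C'(F)$ when $\bar x\in F$. Theorem 2 says nothing about approximations, or about reformulations whose feasible set depends on the objective.

Because Theorem 2 allows unions of pieces, it also covers programs with several matrix variables. The product $\mathcal C(\mathcal K_1)\times\dots\times\mathcal C(\mathcal K_t)$ is the GCP cone over the union of the $\mathcal K_i$, placed in disjoint sets of coordinates. Also, $\mathcal S^m_+=\mathcal C(\Re^m)$, and $\Re^m$ is of type $0$. So, for $r\ge5$, the set $F_r$ cannot be represented by any number of semidefinite constraints together with any number of GCP constraints, each over an orthant and fewer than $r$ second-order cones.

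The theorem also limits representations of the second kind in [8]. The cone $\mathcal S^p_+$ is the projection onto $X$ of

$$\{(X,R)\mid X=X^T,\ R\in\Re^{p\times p},\ |X_{ij}|\le\operatorname{trace}(X),\ \operatorname{trace}(X)\,X=RR^T\},$$

which is of type $p(p+1)/2$. Hence, for $r\ge5$, a representation of $F_r$ over $\mathcal S^p_+\times\Re^m_+$ requires $p(p+1)/2\ge r$, however large $m$ is.

Three questions remain open. We do not know whether $k^*(n,r)$ equals $r$ or $r+1$ when $n\ge12r\ge60$. When $r$ is large compared with $n$, the true coefficient of $n$ lies somewhere between $1/12$ and $1$. Finally, our lower bound relies on the Horn form and gives no information for $r\le4$.
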